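# WHEN IS THE ONE-SIDED MULTIVARIATE CHEBYSHEV BOUND A DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_\Gamma(x)$ be the tight upper bound on the joint tail probability $P(X\ge x)$ over all random vectors in $\mathbb R^n$ with mean zero and a given positive definite covariance matrix $\Gamma$. We ask whether one random vector $Y$, subject to no moment constraints, can satisfy $P(Y\ge x)=B_\Gamma(x)$ for every $x$. We prove that it can if and only if each row of $\Gamma^{-1}$ has no positive and at most two negative off-diagonal entries. In that case we express the bound by one-dimensional integrals and construct $Y$ from a Poisson process.

For other matrices we study the least $K$ such that a survival function lies between $B_\Gamma$ and $B_{K\Gamma}$. If $\Gamma^{-1}$ has no positive off-diagonal entry, then $K\le4$ in every dimension. The constant 4 is optimal, even with at most three negative entries per row. If $\Gamma$ has no negative entry, then $K\le\sqrt n$, which is optimal up to a factor $O(\log n)$. With negative correlations, $K$ is unbounded already for $n=2$.

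**Key words.** Chebyshev inequalities, moment problems, upper orthant order, M-matrices, max-stable distributions, capacity

**AMS subject classifications.** 60E15, 60G70, 90C20, 31C20

## 1. Introduction.

An optimal tail inequality is proved one threshold at a time, and the extremal distribution changes with the threshold. Nevertheless, the resulting bound is often the tail of a single distribution. That distribution need not have the prescribed moments, but it can be sampled from, it is conservative at every threshold, and it is nowhere more conservative than necessary.

Bertsimas and Popescu [1] give efficient algorithms for three moment problems: univariate moments of any order, means on $\mathbb R^n_+$, and means and covariances on $\mathbb R^n$. In the first, the tail bound defines a distribution because it is monotone. In the second, with mean vector $M>0$, Marshall's bound $\min(1,\min_iM_i/x_i)$ for $x>0$ (see [12] and [1, (5.3)]) is the joint tail of $M/U$, where $U$ is uniform on $(0,1)$. The third problem suggests the following questions:

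1. *For which covariance matrices is the tight joint tail bound the tail of a distribution?*
2. *When it is not, how closely can a distribution follow it?*
3. *Does the loss grow with the dimension?*

We translate the mean to zero. Throughout, $\Gamma$ is positive definite and $Q=\Gamma^{-1}$. Inequalities between vectors are coordinatewise, $x^+=\max(x,0)$, $\mathbf 1$ is the vector of ones, and $\mathbf 1_A$ is the indicator vector of a set $A$ of indices. We call $Q$ an *M-matrix* if $Q_{ij}\le0$ for all $i\ne j$. The *graph* of $Q$ joins $i\neq j$ when $Q_{ij}\ne0$.

Marshall and Olkin [13] (see also [1, Theorem 6.1 and Proposition 6.3]) proved that, for all $x\in\mathbb R^n$,

$$
B_\Gamma(x):=\sup_{X\sim(0,\Gamma)}P(X\ge x)=\frac1{1+D(x)},\qquad D(x)=D_\Gamma(x):=\min_{y\ge x}y'Qy. \tag{1.1}
$$

DEFINITION 1.1. *The survival function of a random vector $Y$ in $\mathbb R^n$ is $x\mapsto P(Y\ge x)$. We call $Y$ dominating if $P(Y\ge x)\ge B_\Gamma(x)$ for all $x$.*

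The coordinates of a dominating vector are almost surely positive and have infinite second moments.

DEFINITION 1.2. *The inflation factor $K(\Gamma)$ is the infimum of all $K\ge1$ for which some random vector $Y$ satisfies*

$$
B_\Gamma(x)\le P(Y\ge x)\le B_{K\Gamma}(x)\qquad\forall x\in\mathbb R^n. \tag{1.2}
$$

We have $B_{K\Gamma}(x)=B_\Gamma(x/\sqrt K)\le KB_\Gamma(x)$. Thus a vector satisfying (1.2) overstates thresholds by a factor of at most $\sqrt K$, and probabilities by a factor of at most $K$.

**Literature and historical perspective.** When marginal distributions are given instead of moments, the analogue of our first question is classical. The upper Fréchet bound is always a distribution function, and Dall'Aglio [4] determined when the lower one is. Distributions built from moment bounds, mostly univariate, are used in actuarial mathematics (see Hürlimann [9]). To our knowledge, the questions above have not been studied for (1.1).

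Our tools come from two other subjects. From extreme value theory we take de Haan's Poisson construction [5] and its exponential mixture, which is an Archimax model [2]. Molchanov [16] developed the associated convex geometry.

From potential theory we take the representation of capacity as a hitting measure, which goes back to Choquet [3] and underlies random interlacements [18]. Molchanov and Strokorb [17] studied the corresponding Choquet integrals as max-stable models. We also use Maz'ya's capacitary inequality [15].

For a diagonally dominant M-matrix, $D(\mathbf 1_A)$ is the capacity of $A$, which is completely alternating in $A$ whatever the graph. Our first theorem shows that this property extends from sets to arbitrary vectors only on paths and cycles.

**Goals and contributions.** The results are organized as follows.

1. In section 2, we turn (1.2) into an approximation problem for $D$.
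2. In section 3, we show that $B_\Gamma$ is a survival function exactly when $Q$ is an M-matrix whose graph consists of paths and cycles. For these matrices we give a formula for $D$ at every threshold.
3. In section 4, we show that the supremum of $K(\Gamma)$ over all M-matrices $Q$, in all dimensions, is exactly 4. These are the inverse covariances of totally positive normal distributions [11]. The upper bound follows from Maz'ya's inequality. The main work is the lower bound, which must exclude every distribution.
4. In section 5, we determine the worst inflation factor for nonnegative correlations up to a logarithm. We also compute it for two negatively correlated variables.

TABLE 1. *The worst inflation factor in each class.*

| Class | Supremum of $K(\Gamma)$ | Result |
|---|---|---|
| $Q$ an M-matrix, degrees at most 2 | $1$, and $K(\Gamma)>1$ for all other $\Gamma$ | Theorem 3.1 |
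| $Q$ an M-matrix, degrees at most 3 | $4$ | Theorem 4.2 |
| $Q$ an M-matrix | $4$ | Theorems 4.1, 4.2 |
| $\Gamma_{ij}\ge0$, dimension $n$ large | between $c\sqrt n/\log n$ and $\sqrt n$ | Theorems 5.3, 5.4 |
| $\Gamma$ arbitrary, $n=2$ | $\infty$ | Proposition 5.5 |

## 2. Primal and dual formulations.

In this section, we dualize the quadratic program in (1.1) and reformulate Definition 1.2. Quadratic programming duality gives

$$
D(x)=\max_{\lambda\ge0}\,(2\lambda'x-\lambda'\Gamma\lambda)=\max_{\lambda\ge0,\ \lambda\ne0}\frac{((\lambda'x)^+)^2}{\lambda'\Gamma\lambda}. \tag{2.1}
$$

A vector $\lambda\ge0$ solves the first maximization if and only if

$$
\Gamma\lambda\ge x,\qquad(\Gamma\lambda)_i=x_i\ \text{ whenever }\lambda_i>0. \tag{2.2}
$$

In that case $y=\Gamma\lambda$ is optimal in (1.1), and $D(x)=\lambda'x=\lambda'\Gamma\lambda$.

DEFINITION 2.1. *A max-integral is a function of the form*

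$$
\Phi(x)=\int\max_i\,\big(w_i(\omega)x_i^+\big)^2\,\nu(d\omega),
$$

*where $\nu$ is a $\sigma$-finite measure and $w_1,\dots,w_n\in L^2(\nu)$ are nonnegative.*

Sums and positive multiples of max-integrals are max-integrals. After normalizing $w$, we may take $\nu$ to be a measure of mass $\Phi(\mathbf 1)$ on the compact set $\{w\ge0:\max_iw_i=1\}$. By weak compactness, a sequence of max-integrals that is bounded at $\mathbf 1$ therefore has a subsequence converging pointwise to a max-integral.

PROPOSITION 2.2 (see [2], [5]). *If $\Phi$ is a max-integral with $\Phi(e_i)>0$ for all $i$, then $e^{-\Phi}$ and $1/(1+\Phi)$ are survival functions.*

*Proof.* Let $(h_j,\omega_j)$ be a Poisson process with intensity $dh\,\nu(d\omega)$ on $h>0$, and put

$$
Z_i=\inf_j\frac{\sqrt{h_j}}{w_i(\omega_j)}.
$$

Each $Z_i$ is almost surely finite. We have $Z\ge x$ exactly when no point satisfies $h_j<\max_i(w_i(\omega_j)x_i^+)^2$, an event of probability $e^{-\Phi(x)}$.

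If $\eta$ is an independent exponential variable of mean one, then $Y=Z/\sqrt\eta$ satisfies $P(Y\ge x)=E[e^{-\eta\Phi(x)}]=1/(1+\Phi(x))$. □

THEOREM 2.3. *A random vector satisfying (1.2) exists if and only if some max-integral satisfies*

$$
D\le\Phi\le KD. \tag{2.3}
$$

*The infimum defining $K(\Gamma)$ is finite and attained.*

*Proof.* Given (2.3), apply Proposition 2.2 to $\Phi/K$.

Conversely, let $Y$ satisfy (1.2), and put $m(x)=\max_i(x_i^+/Y_i)^2$. For $s>0$, the event $m(x)\le s$ is the event $Y\ge x/\sqrt s$. Hence

$$
\frac{D(x)/K}{s+D(x)/K}\le P(m(x)>s)\le\frac{D(x)}{s+D(x)}. \tag{2.4}
$$

For $T>1$ consider the max-integral

$$
\Phi_T(x)=\frac1{\log T}\,E\big[m(x)\min(1,T/m(\mathbf 1))\big].
$$

The random variable inside the expectation is at least $\min(m(x),T)-T\,1_{\{m(\mathbf 1)>T\}}$ and at most $\min(m(x),\|x\|_\infty^2T)$. By (2.4), $T\,P(m(\mathbf 1)>T)\le D(\mathbf 1)$. Integrating (2.4) in $s$ now gives

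$$
D(x)/K\le\liminf_{T\to\infty}\Phi_T(x)\le\limsup_{T\to\infty}\Phi_T(x)\le D(x).
$$

A subsequential limit of $K\Phi_T$ satisfies (2.3).

By (2.1), $D$ lies between positive multiples of the max-integral $\|x^+\|_2^2$, so $K(\Gamma)$ is finite. Attainment follows from compactness. □

In particular, $K(\Gamma)=1$ if and only if $B_\Gamma$ is a survival function.

PROPOSITION 2.4. (a) *Rescaling the coordinates by positive factors does not change $K(\Gamma)$.*

(b) *Passing to a principal submatrix does not increase $K(\Gamma)$.*

(c) *If $U$ is positive definite and $\lambda'U\lambda\le\lambda'\Gamma\lambda\le c\,\lambda'U\lambda$ for all $\lambda\ge0$, then $K(\Gamma)\le cK(U)$.*

*Proof.* For (a), rescale $Y$. For (b), set the omitted coordinates equal to $-t$ in (2.3). The value of $\Phi$ does not depend on $t\ge0$, and for large $t$ the value of $D$ is that of the submatrix, by (2.2). For (c), equation (2.1) gives $D_\Gamma\le D_U\le cD_\Gamma$. □

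## 3. The exact case: Paths and cycles.

In this section, we answer the first question. For $0<L<\infty$, let $\mathbb T_L$ be the circle of circumference $L$, with arc length distance, and put

$$
g_L(s)=\frac12\sum_{l\in\mathbb Z}e^{-|s+lL|}.
$$

For $|s|\le L$ this equals $\cosh(L/2-|s|)/(2\sinh(L/2))$. Let $\mathbb T_\infty=\mathbb R$ and $g_\infty(s)=\frac12e^{-|s|}$.

THEOREM 3.1. *For a positive definite $\Gamma$, the following are equivalent.*

(a) *The Chebyshev bound $B_\Gamma$ is a survival function.*

(b) *The normal Chernoff bound $\inf_{\lambda\ge0}\exp(\frac12\lambda'\Gamma\lambda-\lambda'x)=e^{-D(x)/2}$ is a survival function.*

(c) *$Q$ is an M-matrix, and each vertex of its graph has degree at most two.*

(d) *After a permutation of the coordinates, $\Gamma$ is block diagonal, and each block has the form*

$$
\Gamma_{ij}=\alpha_i\alpha_j\,g_L(s_i-s_j),\qquad\alpha_i>0,\quad s_i\in\mathbb T_L,\quad 0<L\le\infty. \tag{3.1}
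$$

*In this case $D$ is the sum over the blocks of*

$$
\int_{\mathbb T_L}\max_i\left(\frac{x_i^+}{\alpha_i\cosh\operatorname{dist}(u,s_i)}\right)^2du. \tag{3.2}
$$

### 3.1. Necessity.

*Proof that* (a) *or* (b) *implies* (c). Let $\Delta_I$ be a product of forward differences with positive steps, one in each coordinate of a nonempty set $I$. For a survival function $F$, the quantity $(-1)^{|I|}\Delta_IF$ is the probability of a box.

Under (a) or (b), $D(x)$ is a fixed positive multiple of $\lim_{\epsilon\downarrow0}\epsilon^{-2}(1-F(\epsilon x))$ for a survival function $F$. Therefore

$$
(-1)^{|I|}\Delta_ID\le0. \tag{3.3}
$$

On the nonempty open set $\{x:Qx>0\}$, condition (2.2) gives $D(x)=x'Qx$. Taking $|I|=2$ in (3.3) shows that $Q$ is an M-matrix.

Suppose that a vertex $p$ has three distinct neighbors $i,j,l$. Put $x^0=\Gamma(\mathbf 1-e_p)$ and $z(x)=-(Qx)_p$, so that $z(x^0)=0$. For $x$ near $x^0$, let $y=x+z(x)^+e_p/Q_{pp}$. Then $\lambda=Qy$ is nonnegative and satisfies (2.2). Consequently, near $x^0$,

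$$
D(x)=x'Qx-\frac{(z(x)^+)^2}{Q_{pp}}.
$$

Take $I=\{p,i,j,l\}$ and a small $\delta>0$. Use the step $\delta/|Q_{pr}|$ in coordinate $r\in I$, and the base point $x^0+2\delta e_p/Q_{pp}$, at which $z=-2\delta$. Each of the steps in $i,j,l$ raises $z$ by $\delta$, and the step in $p$ lowers it by $\delta$.

Thus $z$ is positive at exactly one of the sixteen corners. There $z=\delta$, and that corner has coefficient $-1$ in $\Delta_I$. Since $\Delta_I$ annihilates quadratics, $\Delta_ID=\delta^2/Q_{pp}>0$, contradicting (3.3). □

### 3.2. The covariance matrices.

*Proof that* (c) *implies* (d). Each component of the graph is a path or a cycle, and we treat one component. After rescaling, $Q=I-P$, where $P$ is symmetric and nonnegative with zero diagonal. By the Perron–Frobenius theorem and $Q\succ0$, the spectral radius of $P$ is less than one. Hence $\Gamma=\sum_{t\ge0}P^t$. In other words, $\Gamma_{ij}$ is the total weight of the walks from $i$ to $j$.

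For a path, put $\tilde\Gamma=\Gamma$. For a cycle of length $r$, extend the edge weights periodically to $\mathbb Z$, and let $\tilde\Gamma_{ij}$ be the total weight of the walks from $i$ to $j$ in $\mathbb Z$. Walks lift uniquely, so

$$
\Gamma_{ij}=\sum_{l\in\mathbb Z}\tilde\Gamma_{i,j+lr}. \tag{3.4}
$$

In both cases, splitting a walk at its first visit to $j$ gives

$$
\tilde\Gamma_{il}=\tilde\Gamma_{ij}\tilde\Gamma_{jl}/\tilde\Gamma_{jj}\qquad(i\le j\le l).
$$

Put $\rho_i=\tilde\Gamma_{i,i+1}/(\tilde\Gamma_{ii}\tilde\Gamma_{i+1,i+1})^{1/2}>0$. The closed walks at $i$ that visit $i+1$ have total weight $\rho_i^2\tilde\Gamma_{ii}$. They do not include the empty walk, so $\rho_i<1$.

Choose $s_i$ with $s_{i+1}-s_i=-\log\rho_i$, and let $\alpha_i^2=2\tilde\Gamma_{ii}$. Then $\tilde\Gamma_{ij}=\frac12\alpha_i\alpha_je^{-|s_i-s_j|}$, which is (3.1) for a path. For a cycle, $\alpha_i$ is periodic and $s_{i+r}-s_i$ is a constant $L$, so (3.4) gives (3.1). □

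### 3.3. The closed form and the matching distribution.

*Proof that* (d) *implies* (3.2), (a), *and* (b). The function $D$ is additive over blocks, and (3.2) is a max-integral. By Proposition 2.2, it suffices to prove (3.2) for one block with $\alpha_i=1$.

Let $\lambda\ge0$ satisfy (2.2). If $\lambda=0$, then $x\le0$ and both sides vanish. Otherwise, suppose that $\lambda$ has $p$ positive entries. List all lifts to $\mathbb R$ of the corresponding points $s_i$ in increasing order as $\tau_j$, and let $m_j$ be the entry of $\lambda$ attached to $\tau_j$. Here $j\in\mathbb Z$ if $L<\infty$, and $1\le j\le p$ if $L=\infty$. Define

$$
f(s)=\frac12\sum_jm_je^{-|s-\tau_j|}.
$$

At every lift of $s_i$ we have $f=(\Gamma\lambda)_i\ge x_i^+$, with equality if $\lambda_i>0$. Put

$$
a_j=\frac12\sum_{l\le j}m_le^{\tau_l},\qquad b_j=\frac12\sum_{l>j}m_le^{-\tau_l},\qquad f_j(s)=a_je^{-s}+b_je^s.
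$$

Termwise comparison gives $f_j\ge f$ and $f_{j-1}(\tau_j)=f_j(\tau_j)=f(\tau_j)$.

The numbers $u_j=\frac12\log(a_j/b_j)$ increase with $j$. They satisfy $u_p=u_0+L$ if $L<\infty$, while $u_0=-\infty$ and $u_p=\infty$ if $L=\infty$.

For $u_{j-1}<u<u_j$, some convex combination of $f_{j-1}$ and $f_j$ is a multiple of $\cosh(s-u)$. It majorizes $f$ and touches it at $\tau_j$. The integrand of (3.2) at $u$ therefore equals $f(\tau_j)^2/\cosh^2(u-\tau_j)$.

For $l\in\{j-1,j\}$ we have

$$
f(\tau_j)\tanh(u_l-\tau_j)=a_le^{-\tau_j}-b_le^{\tau_j}.
$$

The integral over $(u_{j-1},u_j)$ is thus

$$
f(\tau_j)\big[(a_j-a_{j-1})e^{-\tau_j}+(b_{j-1}-b_j)e^{\tau_j}\big]=m_jf(\tau_j).
$$

Summing over $j=1,\dots,p$ gives $\lambda'\Gamma\lambda=D(x)$. □

For a single block, Proposition 2.2 gives the matching vector explicitly:

$$
Y_i=\frac{\alpha_i}{\sqrt\eta}\,\inf_j\sqrt{h_j}\,\cosh\operatorname{dist}(\omega_j,s_i),
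$$

where $(h_j,\omega_j)$ is a unit-rate Poisson process on $(0,\infty)\times\mathbb T_L$.

**Examples.** The theorem covers the autoregressive covariance $\rho^{|i-j|}$ with $0\le\rho<1$. It also covers $\Gamma_{ij}=\min(t_i,t_j)$ with distinct $t_i>0$. In that case a change of variables gives

$$
Y_i=\eta^{-1/2}\inf_j(a_j+b_jt_i),
$$

where $(a_j,b_j)$ is a Poisson process of intensity 2 on $\mathbb R_+^2$. So the best bound on the probability that a walk with uncorrelated centered increments stays above a curve is the probability that a random family of lines does.

For a common correlation $0<\rho<1$, the graph of $Q$ is complete. The bound is then a survival function for $n\le3$ and is not one for $n\ge4$.

## 4. The M-matrix case: The constant 4.

In this section, we drop the restriction on the degrees.

### 4.1. The upper bound.

THEOREM 4.1. *If $Q$ is an M-matrix, then $K(\Gamma)\le4$. Equivalently, some random vector satisfies $B_\Gamma(x)\le P(Y\ge x)\le B_\Gamma(x/2)$ for all $x$.*

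The inequality $\Phi\le4D$ below is Maz'ya's. We include its standard proof from the theory of Dirichlet forms (see [7, section 2.4]).

*Proof.* The inverse of an M-matrix is nonnegative, so $H=\operatorname{diag}(\Gamma\mathbf 1)$ has a positive diagonal. Replacing $Q$ by $HQH$, we may assume that $\kappa=Q\mathbf 1>0$.

Consider the Markov chain that jumps from $i$ to $j\ne i$ with probability $-Q_{ij}/Q_{ii}$ and is otherwise killed. Let $\nu$ be its path measure with initial measure $\kappa$.

Let $h_A(i)$ be the probability of visiting $A$ from $i$. Then $h_A=1$ on $A$, and $Qh_A$ is nonnegative and supported on $A$. Set

$$
\operatorname{cap}(A)=\mathbf 1'Qh_A=\kappa'h_A=\nu(\text{the path visits }A).
$$

Taking $w_i$ to be the indicator of a visit to $i$ gives the max-integral

$$
\Phi(x)=\int_0^\infty2t\operatorname{cap}(A_t)\,dt,\qquad A_t=\{i:x_i>t\}.
$$

The vector $z=\int_0^\infty h_{A_t}\,dt$ satisfies $z\ge x$. For $s\le t$ we have $h_{A_s}'Qh_{A_t}=\operatorname{cap}(A_t)$. Hence $z'Qz=\Phi(x)$, and so $D\le\Phi$.

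For any $y\ge x$,

$$
y'Qz\ge\int_0^\infty t\operatorname{cap}(A_t)\,dt=\tfrac12\Phi(x).
$$

The Cauchy–Schwarz inequality gives $\Phi(x)\le4\,y'Qy$. Thus $\Phi\le4D$, and Theorem 2.3 applies. □

### 4.2. Optimality of the constant.

By Hardy's inequality, Maz'ya's constant is sharp already on paths, where we know that $K(\Gamma)=1$. Its sharpness therefore gives no lower bound on $K(\Gamma)$. We show that branching prevents every max-integral from doing better.

THEOREM 4.2. *Let $K^*$ be the supremum of $K(\Gamma)$ over all M-matrices $Q$, of any dimension, whose graph is a tree with degrees at most three. Then $K^*=4$.*

*Proof.* Theorem 4.1 gives $K^*\le4$. Fix $1<q<2$ and a depth $H$. Put $r_0=1$ and $r_j=q^j-q^{j-1}$ for $j\ge1$.

On the binary tree of depth $H$, attach independent variables to the vertices, with variance $r_j$ at level $j$. Let the coordinate at a vertex be the sum of these variables along the path from the root. The inverse covariance has quadratic form

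$$
x_{\rm root}^2+\sum_{a\ne{\rm root}}\frac{(x_a-x_{{\rm parent}(a)})^2}{r_{{\rm level}(a)}},
$$

so it belongs to the class in the theorem.

Let $\Gamma$ be the covariance matrix of the leaves. Then $\Gamma_{yz}=q^j$, where $j$ is the level of the last common ancestor of $y$ and $z$. By Proposition 2.4(b) and Theorem 2.3, there is a max-integral with $D\le\Phi\le K^*D$.

A *cell of level $j$* is the set of leaves below a vertex of level $j$. Let $C_j(y)$ be the one containing $y$. We have

$$
\lambda'\Gamma\lambda=\sum_{j=0}^Hr_j\sum_{C\text{ of level }j}\lambda(C)^2. \tag{4.1}
$$

Write $v(\omega,y)=w_y(\omega)^2$. Let $V_j(\omega,y)$ and $\bar v_j(\omega,y)$ be the maximum and the average of $v(\omega,\cdot)$ over $C_j(y)$, so that $V_0\ge\dots\ge V_H$. Let $\langle\cdot\rangle$ denote integration with respect to $\nu$ in $\omega$ and the uniform distribution in $y$.

*Step 1: Consequences of $\Phi\le K^*D$.* By (2.1), (4.1), and the Cauchy–Schwarz inequality,

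$$
D\Big(\sum_j\xi_j\mathbf 1_{C_j(y)}\Big)\le\sum_j\frac{\xi_j^2}{r_j}. \tag{4.2}
$$

In particular $D(\mathbf 1)\le1$. Also $D(e_y)=q^{-H}$ by (2.1), since $\Gamma$ is nonnegative. Hence

$$
\langle V_0\rangle\le4,\qquad\langle v\rangle\le4q^{-H}. \tag{4.3}
$$

The vector $x^y$ with entries $x^y_z=\sqrt{\Gamma_{yz}}$ corresponds in (4.2) to $\xi_0=1$ and $\xi_j=q^{j/2}-q^{(j-1)/2}$. It satisfies $\Phi(x^y)=\int\max_jq^jV_j(\omega,y)\,d\nu$. Averaging over $y$ gives

$$
\Big\langle\max_jq^jV_j\Big\rangle\le K^*\Big(1+H\,\frac{\sqrt q-1}{\sqrt q+1}\Big). \tag{4.4}
$$

*Step 2: Consequences of $\Phi\ge D$.* Fix $0<\delta<1$ and an integer $\ell$ with $q^{-\ell}\le\delta^3$, and take $H\ge\ell$. Call a level $j\in[\ell,H]$ *live* at $(\omega,y)$ if $V_j>\delta^2V_0$.

For $j\in[\ell,H]$, put

$$
p=\lceil\delta q^j\rceil\le2\delta q^j,\qquad N_j=\lceil q^{H-j}/\delta\rceil\le2q^{H-j}/\delta.
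$$

Choose $p$ cells of level $j$, and then $N_j$ leaves in each, all independently and uniformly. Let $A$ be the set of chosen leaves and $\lambda$ the empirical distribution of the $pN_j$ choices.

For two independent uniform leaves of a cell of level $i$, the expected entry of $\Gamma$ is at most

$$
q^i+\sum_{k\ge1}r_{i+k}2^{-k}=\frac{q^i}{2-q}.
$$

Using this with $i=0$ and $i=j$, we obtain

$$
E[\lambda'\Gamma\lambda]\le\frac1{2-q}+\frac{q^j}{(2-q)p}+\frac{q^H}{pN_j}\le\frac{(1+3\delta)q^j}{(2-q)p}.
$$

Since $\Phi(\mathbf 1_A)\ge D(\mathbf 1_A)\ge1/\lambda'\Gamma\lambda$, Jensen's inequality gives

$$
E[\Phi(\mathbf 1_A)]\ge\frac{(2-q)p}{(1+3\delta)q^j}.
$$

For fixed $\omega$, the cells in which $j$ is not live contribute at most $\delta^2V_0$ to $\max_Av$. In any other cell, the expected maximum over its $N_j$ chosen leaves is at most $\min(V_j,N_j\bar v_j)$. By (4.3),

$$
E[\Phi(\mathbf 1_A)]\le4\delta^2+p\,\big\langle\min(V_j,N_j\bar v_j)\,1_{\{j\text{ live}\}}\big\rangle.
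$$

Combining the last two displays and using $q^j/p\le1/\delta$ yields

$$
q^j\big\langle\min(V_j,N_j\bar v_j)\,1_{\{j\text{ live}\}}\big\rangle\ge\frac{2-q}{1+3\delta}-4\delta. \tag{4.5}
$$

*Step 3: Summation over the levels.* Call a live level $j$ *steady* if $V_{j-\ell}\le(1+\delta)V_j$, and *unsteady* otherwise.

If one residue class modulo $\ell$ contains $k\ge1$ unsteady levels, monotonicity gives $V_0>(1+\delta)^k\delta^2V_0$. The number of unsteady levels is therefore at most

$$
J=\frac{\ell\log(\delta^{-2})}{\log(1+\delta)},
$$

which does not depend on $H$. Whether $j$ is unsteady depends only on $\omega$ and $C_j(y)$, so on this event we may replace $\bar v_j$ by $v$ under $\langle\cdot\rangle$. By (4.3),

$$
\sum_jq^jN_j\big\langle\bar v_j\,1_{\{j\text{ unsteady}\}}\big\rangle\le\frac{2q^H}{\delta}\,J\langle v\rangle\le\frac{8J}{\delta}. \tag{4.6}
$$

If there are steady levels at $(\omega,y)$, let $k$ be the last one. For $k-\ell<j\le k$ we have $V_j\le(1+\delta)V_k$. For $j\le k-\ell$ we have $V_j\le V_0\le\delta^{-2}V_k$. Hence

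$$
\sum_{j\text{ steady}}q^jV_j\le\frac q{q-1}\big(1+\delta+\delta^{-2}q^{-\ell}\big)q^kV_k\le\frac{q(1+2\delta)}{q-1}\max_jq^jV_j. \tag{4.7}
$$

Now sum (4.5) over $j=\ell,\dots,H$. Bound the unsteady terms by (4.6), and the steady terms by (4.7) and (4.4). This gives

$$
(H-\ell+1)\Big(\frac{2-q}{1+3\delta}-4\delta\Big)\le\frac{8J}\delta+\frac{q(1+2\delta)}{q-1}K^*\Big(1+H\,\frac{\sqrt q-1}{\sqrt q+1}\Big).
$$

Divide by $H$, let $H\to\infty$, and then let $\delta\downarrow0$. We obtain

$$
K^*\ge\frac{(2-q)(1+\sqrt q)^2}{q}.
$$

The right side tends to 4 as $q\downarrow1$. □

### 4.3. Decreasing autocorrelations.

By comparison, Theorem 4.1 also applies to many covariances whose inverses are not M-matrices.

COROLLARY 4.3. *Let $\Gamma_{ij}=\rho(|t_i-t_j|)$ be positive definite, where $t_i\in\mathbb R$ and $\rho$ is nonnegative and nonincreasing. Then $K(\Gamma)\le20$.*

*Proof.* Write $\Gamma_{ij}=\sum_lc_l1_{\{|t_i-t_j|<d_l\}}$ as a finite sum with $c_l,d_l>0$. Partition $\mathbb R$ into half-open dyadic intervals of length in $(d_l/2,d_l]$. Let $U_{ij}$ be the sum of those $c_l$ for which $t_i$ and $t_j$ lie in the same interval of the $l$th partition.

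Points in the same interval are less than $d_l$ apart. Points less than $d_l$ apart lie in intervals whose indices differ by at most two. Thus $U_{ij}\le\Gamma_{ij}$, and by the Cauchy–Schwarz inequality $\lambda'\Gamma\lambda\le5\,\lambda'U\lambda$ for $\lambda\ge0$.

The partitions are nested, so $U_{ij}\ge\min(U_{ik},U_{kj})$. Also $U_{ii}=\rho(0)>\Gamma_{ij}\ge U_{ij}$ for $j\ne i$. A symmetric nonnegative matrix with these two properties is positive definite, and its inverse is an M-matrix [14]. Apply Theorem 4.1 and Proposition 2.4(c). □

## 5. General correlations.

In this section, we show that the inflation factor can grow with the dimension even when all correlations are nonnegative.

### 5.1. Nonnegative correlations.

PROPOSITION 5.1. *If $\Gamma$ has nonnegative entries, then*

$$
D(x)=\max_{\lambda\ge0}\sum_ic_i(\lambda)(x_i^+)^2,
$$

*where $c_i(\lambda)=\lambda_i/(\Gamma\lambda)_i$ if $\lambda_i>0$, and $c_i(\lambda)=0$ otherwise.*

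*Proof.* Given $\lambda$, put $\mu_i=c_i(\lambda)x_i^+$, and write $\mu_i=\lambda_i\xi_i$. From $2\xi_i\xi_j\le\xi_i^2+\xi_j^2$ we get

$$
\mu'\Gamma\mu\le\sum_i\lambda_i(\Gamma\lambda)_i\xi_i^2=\sum_ic_i(\lambda)(x_i^+)^2=\mu'x.
$$

Therefore $D(x)\ge2\mu'x-\mu'\Gamma\mu\ge\mu'x$. Equality holds when $\lambda$ satisfies (2.2). □

COROLLARY 5.2. *Let $\Gamma$ have nonnegative entries. Among the dominating vectors there is one with pointwise smallest survival function if and only if the conditions of Theorem 3.1 hold.*

*Proof.* Fix $x$, and let $\lambda$ be optimal for $x$ in Proposition 5.1. For $0<\epsilon<1$, the max-integral

$$
z\mapsto\sum_i\big((1-\epsilon)c_i(\lambda)+\epsilon c_i(\mathbf 1)\big)(z_i^+)^2
$$

is at most $D$, has positive coefficients, and is at least $(1-\epsilon)D(x)$ at $x$. By Proposition 2.2, $B_\Gamma$ is the pointwise infimum of the survival functions of dominating vectors. A smallest one must therefore equal $B_\Gamma$. The converse is immediate. □

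The next proof uses John's ellipsoid in the way that Goemans et al. [8] use it to approximate set functions.

THEOREM 5.3. *If $\Gamma$ has nonnegative entries, then $K(\Gamma)\le\sqrt n$.*

*Proof.* By Proposition 5.1, $D(x)=D(x^+)$, and $u\mapsto D(\sqrt{|u_1|},\dots,\sqrt{|u_n|})$ is a norm invariant under sign changes.

By John's theorem [10], the largest ellipsoid $\mathcal E$ in its unit ball is unique, and the ball lies in $\sqrt n\,\mathcal E$. Uniqueness makes $\mathcal E$ invariant under sign changes. Hence, for some $\beta_i>0$,

$$
D(x)\le\Phi(x):=\Big(\sum_i\beta_i^2(x_i^+)^4\Big)^{1/2}\le\sqrt n\,D(x).
$$

Let $F_i$ be independent with $P(F_i\le s)=e^{-1/s^2}$ for $s>0$. For $u\ge0$, the variable $\max_iu_iF_i$ has the law of $\|u\|_2F_1$, and $E[F_1]=\sqrt\pi$. Thus $\Phi$ is a max-integral, with $w_i^2=\beta_iF_i/\sqrt\pi$. □

THEOREM 5.4. *There is $c>0$ with the following property. For every sufficiently large $n$, some positive definite $\Gamma$ with nonnegative entries is such that every dominating vector satisfies*

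$$
P(Y\ge x)\ge\frac{c\sqrt n}{\log n}\,B_\Gamma(x)
$$

*at some $x$. In particular, $K(\Gamma)\ge c\sqrt n/\log n$.*

*Proof.* Let $t=\lceil8\log n\rceil$ and $N=\lceil\sqrt n\rceil$. Give each index $i$ an independent uniform word of length $t$ over an alphabet of size $N$. A *symbol* is a pair consisting of a position and a letter, so each word contains $t$ of the $tN$ symbols. For a symbol $a$, let $S_a$ be the set of indices whose words contain it. Define

$$
\Gamma=I+\frac1t\sum_a\mathbf 1_{S_a}\mathbf 1_{S_a}'.
$$

We claim that the words can be chosen so that:

(i) any set of at most $3tN/4$ symbols contains all the symbols of fewer than $5N$ indices;

(ii) the average entry of $\Gamma$ is at most $4/N$.

By the arithmetic–geometric mean inequality, a random word lies in a given set as in (i) with probability at most $(3/4)^t$. Thus (i) fails with probability at most

$$
2^{tN}n^{5N}(3/4)^{5tN}\le\big(2e^{5/8}(3/4)^5\big)^{tN}\le0.9^{tN}.
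$$

The expected average entry of $\Gamma$ is at most $2/n+1/N\le2/N$, so (ii) fails with probability at most $1/2$. This proves the claim.

Fix such words and a dominating vector $Y$. By (2.1), $D(t^{-1/2}\mathbf 1_{S_a})\le1$. Hence each $S_a$ meets the random set $R=\{i:Y_i<t^{-1/2}\}$ with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$ no more than $3tN/4$ of the sets $S_a$ meet $R$. On this event, (i) gives $|R|<5N$.

Choose $s=\lfloor n/(10N)\rfloor$ indices uniformly, independently of each other and of $Y$. Let $A$ be the set they form, $\lambda$ their empirical distribution, and $x^A=t^{-1/2}\mathbf 1_A$. When $|R|<5N$, the set $A$ misses $R$ with probability at least $1/2$. Since $Y\ge0$,

$$
E_A\big[P(Y\ge x^A)\big]\ge\frac16.
$$

On the other hand, $B_\Gamma(x^A)\le1/D(x^A)\le t\,\lambda'\Gamma\lambda$. By (ii) and $\Gamma_{ii}=2$,

$$
E_A\big[B_\Gamma(x^A)\big]\le t\Big(\frac2s+\frac4N\Big)=O\Big(\frac{\log n}{\sqrt n}\Big).
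$$

Some $x^A$ therefore has the required ratio. The last assertion follows from $B_{K\Gamma}\le KB_\Gamma$. □

### 5.2. Negative correlations.

PROPOSITION 5.5. *If $n=2$ and the correlation is $\rho\in(-1,0]$, then $K(\Gamma)=1/(1+\rho)$.*

*Proof.* Take unit variances. Proposition 2.4(c) with $U=(1+\rho)I$ gives the upper bound. By (2.2), $D(1,1)=2/(1+\rho)$ and $D(1,\rho)=D(\rho,1)=1$. Any max-integral satisfying (2.3) therefore obeys

$$
\frac2{1+\rho}\le\Phi(1,1)\le\Phi(1,\rho)+\Phi(\rho,1)\le2K.\qquad\square
$$

## 6. Concluding remarks.

The one-sided multivariate Chebyshev bound is the tail of a distribution exactly when the inverse covariance is an M-matrix supported on paths and cycles. Among M-matrices, allowing a third neighbor raises the worst inflation factor from 1 to 4, and allowing more does not raise it further. For general nonnegative correlations the worst factor is $n^{1/2+o(1)}$. We have not determined its exact logarithmic order, nor the best constant in Corollary 4.3.
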